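# On the Price of Symmetry in Remote Estimation with Multiple Communication Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies sensor scheduling and remote estimation over several additive noise channels and one perfect channel. The source is scalar and i.i.d., with a symmetric unimodal density of finite variance, and the codes are affine. Symmetric threshold-in-threshold scheduling can be suboptimal in this setting, and we determine exactly how much it can lose. With communication costs, the worst-case ratio of the best symmetric cost to the optimal cost is the Muckenhoupt constant of a weighted Hardy inequality built from the signal-to-noise ratios (SNRs). With hard limits on the numbers of transmissions, it is the best constant in that inequality, which is strictly larger. For one noisy channel, both ratios tend to one as the SNR grows. We then add, for one noisy channel with communication costs, the side channel carrying the sign of the source that was proposed to make symmetric scheduling appropriate. The worst-case ratio no longer tends to one. It lies between 40/29 and 9/5 at every SNR, and it converges to the algebraic number 1.39476….

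## I. Introduction

This paper quantifies the loss caused by restricting the sensor to symmetric policies in the multi-channel remote estimation problem of Gao, Akyol and Başar [1], [2].

In [3], a sensor with a limited number of noiseless transmissions was considered, and its best threshold strategy was computed by dynamic programming. Symmetric threshold strategies were later proved globally optimal over a perfect channel, under symmetry and unimodality assumptions [4], [5]. Asymmetric strategies can do better for bimodal densities [6], and a similar effect is known in quantization [7]. Threshold structure has also been established for a sensor choosing between a packet-drop channel and a delayed channel, with the estimator fixed [8].

In [1], [2], the sensor chooses among silence, a noisy channel with affine coding, and a perfect channel. The best symmetric policy is of the threshold-in-threshold type, but an example with a uniform source shows that it need not be optimal. A side channel carrying the sign of the source was therefore added, and symmetry was kept as a conjecture in [1] and as an assumption in [2]. For the side-channel model without the perfect channel, symmetry was proved in [9] for log-concave densities, within a restricted class of policies. None of these works bounds the loss from symmetry, and we know of no earlier bound for this model.

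In this paper, we ask for the worst-case ratio of the best symmetric cost to the optimal cost, which we call the *price of symmetry*. The codes are affine throughout, and the worst case is taken over symmetric unimodal sources and over the costs or budgets. For one noisy channel with SNR $\gamma$ and one perfect channel, the answers are as follows.

| Setting | Price of symmetry |
|---|---|
| Soft constraint | $\big(1+(1+\gamma)^{-1/2}\big)^2$ |
| Hard constraint | $1+\max_{s\ge0}\dfrac{3s(1+s)}{1+(1+\gamma)s^3}$ |
| Soft constraint, sign side channel | in $[40/29,\,9/5]$, with limit $1.39476\ldots$ as $\gamma\to\infty$ |

The first two results are proved for any number of noisy channels. They show that the simple policy is nearly optimal at high SNR without any side channel. The relative loss is of order $\gamma^{-1/2}$ under the soft constraint and $\gamma^{-1/3}$ under the hard one. With the side channel, in contrast, symmetric scheduling can lose more than 37% at every SNR.

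## II. Problem Formulation

### A. System Model

Let $X_1,\dots,X_T$ be i.i.d. real random variables with density $p_X$. After observing $X_t$, the sensor selects $U_t\in\{0,1,\dots,K+1\}$, where $K\ge1$. Decision $0$ is silence, decision $i\in\{1,\dots,K\}$ uses the $i$-th additive noise channel, and decision $K+1$ delivers $X_t$ exactly. The decoder learns $U_t$ and forms an estimate $\hat X_t$. The model of [1] is the case $K=1$.

**Assumption 1.** The density $p_X$ is even and nonincreasing on $[0,\infty)$, and $\mathbb E[X_t^2]<\infty$.

**Assumption 2.** The noise of channel $i$ has mean zero and variance $\sigma_i^2$, and is independent of the source and the decisions. The encoder has average power $P_i$ when it uses this channel. The SNRs $\gamma_i=P_i/\sigma_i^2$ satisfy $0<\gamma_1\le\dots\le\gamma_K<\infty$.

We write

$$\theta_0=1,\qquad \theta_i=\frac1{1+\gamma_i}\quad(1\le i\le K),\qquad \theta_{K+1}=0 .$$

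### B. Communication Constraints

Under the *soft constraint*, decision $i$ costs $c_i\ge0$, with $c_0=0$. Under the *hard constraint*, decisions are free, but with probability one each decision $i\ge1$ may be taken at most $N_i$ times.

### C. Decision Strategies

The decision $U_t$ is a possibly randomized function of $(X_{1:t},U_{1:t-1})$. Since $X_t$ is independent of $U_{1:t-1}$, each decision history induces a one-stage policy

$$x\mapsto \mathbb P(U_t=\cdot\mid X_t=x,\ U_{1:t-1}).$$

A strategy is *symmetric* if all these policies are even in $x$. It is *threshold-in-threshold* if $U_t=i$ whenever $\beta_i<|X_t|\le\beta_{i+1}$. Here the thresholds $0=\beta_0\le\dots\le\beta_{K+2}=\infty$ may depend on $U_{1:t-1}$.

**Assumption 3.** The codes are affine, as in [1]. Let $m$ and $v$ be the conditional mean and variance of $X_t$ given $U_{1:t}$. Under silence, $\hat X_t=m$. On noisy channel $i$, the encoder sends $\alpha(X_t-m)$ with $\alpha=\sqrt{P_i/v}$, and the decoder maps the channel output $\tilde Y_t$ to $m+(1-\theta_i)\tilde Y_t/\alpha$.

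A direct computation gives

$$\mathbb E\big[(X_t-\hat X_t)^2\mid U_{1:t}\big]=\theta_{U_t}\operatorname{Var}(X_t\mid U_{1:t}).\tag{1}$$

### D. Optimization Problems

The cost is $\mathbb E\sum_t[c_{U_t}+(X_t-\hat X_t)^2]$ under the soft constraint, and $\mathbb E\sum_t(X_t-\hat X_t)^2$ under the hard constraint. Let $J^*$ be its infimum over all admissible strategies, and $J^{\rm sym}$ its infimum over the symmetric ones.

Fix the SNRs. The price of symmetry is the smallest $\Pi$ such that

$$J^{\rm sym}\le\Pi\,J^*$$

for every density satisfying Assumption 1, every horizon, and all costs or budgets. We denote it by $\Pi_{\rm soft}$ or $\Pi_{\rm hard}$, according to the constraint.

## III. Preliminaries

### A. Symmetric Unimodal Densities

Khinchine's theorem [10, Sec. V.9] states that a random variable with a symmetric unimodal density can be written as

$$X=LZ,\qquad Z\text{ uniform on }[-1,1],\quad L>0\text{ independent of }Z.\tag{2}$$

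We write $\mathbb E[Y;A]$ for $\mathbb E[Y\mathbf 1_A]$, and use two standard rearrangement inequalities. For any event $A$ and any real $b$,

$$\mathbb E[(Z-b)^2;A]\ge\tfrac13\mathbb P(A)^3,\tag{3}$$

$$\mathbb E[X^2;|X|\le\beta]\le\mathbb E[X^2;A]\quad\text{if }\ \mathbb P(|X|\le\beta)=\mathbb P(A).\tag{4}$$

For (3), integrate $\mathbb P(A\cap\{|Z-b|>r\})\ge\mathbb P(A)-r$ against $2r\,dr$ over $[0,\mathbb P(A)]$. For (4) with finite $\beta$, take the expectation of $(X^2-\beta^2)(\mathbf 1_A-\mathbf 1_{\{|X|\le\beta\}})\ge0$.

### B. Reduction to One Stage

Under the soft constraint, the expected cost at time $t$ given $U_{1:t-1}$ is the cost of the induced one-stage policy. Hence $J^*$ and $J^{\rm sym}$ are $T$ times their one-stage values, and we take $T=1$ in Section IV. For $b\in\mathbb R^{K+2}$, define

$$\varphi_b(x)=\min_{0\le i\le K+1}\{c_i+\theta_i(x-b_i)^2\}.$$

**Lemma 1.** *For $T=1$ and the soft constraint, $J^*=\inf_b\mathbb E\varphi_b(X)$ and $J^{\rm sym}=\mathbb E\varphi_0(X)$. The latter value is attained by a threshold-in-threshold policy.*

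*Proof.* By (1), the cost of a policy is $\min_b\mathbb E[c_U+\theta_U(X-b_U)^2]$. Minimizing over the policy first gives the formula for $J^*$.

For a symmetric policy, all conditional means vanish, so its cost is $\mathbb E[c_U+\theta_UX^2]\ge\mathbb E\varphi_0(X)$. Equality holds if $U$ is the smallest index attaining the minimum in $\varphi_0(X)$. This index is nondecreasing in $|X|$, because $\theta_i$ is nonincreasing in $i$. ∎

For $K=1$, the threshold structure in Lemma 1 is [2, Corollary 1].

## IV. The Problem with Soft Constraint

### A. The Exact Price

For $0\le j\le K$, put $w_j=\theta_j^{-1/2}$ and $W_j=w_0+\dots+w_j$. Define

$$B=\max_{0\le j\le K}\theta_jW_j^2 .$$

**Theorem 1.** *Under Assumptions 1–3, $\Pi_{\rm soft}=B$, and this ratio is attained by a uniform source. For $K=1$, $\Pi_{\rm soft}=(1+(1+\gamma_1)^{-1/2})^2$.*

*Proof.* Fix $b$. We claim that for every $\lambda>0$,

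$$\mathbb P(\varphi_b(X)\le\lambda)\le\mathbb P(\varphi_0(X)\le B\lambda).\tag{5}$$

If $\lambda\ge c_{K+1}$, the right side equals one. Otherwise, let $I=\{i\le K:c_i\le\lambda\}$, which contains $0$, and let $j=\max I$. The set $\{\varphi_b\le\lambda\}$ is a union of intervals with half-lengths $w_i\sqrt{\lambda-c_i}$, $i\in I$. Its Lebesgue measure is therefore at most $2\rho$, where

$$\rho=w_j\sqrt{\lambda-c_j}+(W_j-w_j)\sqrt\lambda .$$

By Assumption 1, its probability is at most $\mathbb P(|X|\le\rho)$. Put $d=(W_j-w_j)/w_j$. For $|x|\le\rho$,

$$\varphi_0(x)\le c_j+\theta_j\rho^2=c_j+\big(\sqrt{\lambda-c_j}+d\sqrt\lambda\big)^2\le(1+d)^2\lambda\le B\lambda .$$

This proves (5). Integrating the complementary probabilities gives $\mathbb E\varphi_0(X)\le B\,\mathbb E\varphi_b(X)$. By Lemma 1, $\Pi_{\rm soft}\le B$.

For the converse, let $j$ attain the maximum in $B$, and let $X$ be uniform on $[-1,1]$. Take $c_i=0$ for $i\le j$ and $c_i=1$ for $i>j$. Then $J^{\rm sym}=\theta_j/3$. Now divide $[-1,1]$ into intervals of probabilities $q_i=w_i/W_j$, $0\le i\le j$, and take decision $i$ on the $i$-th interval. This policy costs

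$$\frac13\sum_{i\le j}\theta_iq_i^3=\frac1{3W_j^2}.$$

Hence $J^{\rm sym}/J^*\ge\theta_jW_j^2=B$. ∎

**Remark 1.** The number $\log w_i$ is the capacity, in nats, of a Gaussian channel with SNR $\gamma_i$, and silence has capacity zero. By Shannon's formula for a sum of channels [11], $\log W_j$ is the capacity available when the sender also chooses among decisions $0,\dots,j$. Thus $\frac12\log B$ is the largest gain in capacity that this choice provides over the best channel used. A symmetric policy makes all conditional means zero, so its choice of channel never moves the center of the affine decoder.

### B. Modified Problem

Let $K=1$, and write $\gamma=\gamma_1$ and $\theta=\theta_1$. As in [1], suppose that the decoder also receives $\operatorname{sgn}X_t$ whenever $U_t=1$. The mean and variance in Assumption 3 are then conditioned on this sign as well. Let $\Pi_{\rm sign}(\gamma)$ be the resulting price of symmetry under the soft constraint.

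**Theorem 2.** *Consider the modified problem under Assumptions 1–3.*

*(i) For every $\gamma>0$, $\ \frac{40}{29}\le\Pi_{\rm sign}(\gamma)\le\frac95$. For $\gamma\ge3$, the upper bound improves to $\frac85$.*

*(ii) As $\gamma\to\infty$, $\Pi_{\rm sign}(\gamma)$ converges to $R=1.39476\ldots$, the only root greater than one of*

$$181R^3-388R^2+212R-32=0.$$

In particular, $\Pi_{\rm sign}(\gamma)>\Pi_{\rm soft}$ for $\gamma\ge32$. The side channel cannot increase either optimal cost, but at these SNRs it increases their worst-case ratio.

We first rewrite the costs. For real $a$ and $b\ge0$, define

$$h_b(x)=\min\{c_1+\theta(x-b)^2,\ c_2\}^{1/2},\qquad F(a,b)=\mathbb E\big[\min\{(|X|-a)^2,\ h_b(|X|)^2\}\big].$$

Let $a$ be the estimate under silence, and let $b_+$ and $-b_-$ be the centers of the two affine codes. By reflection we may assume $a\ge0$. The argument of Lemma 1 gives

$$J^*=\inf_{a,b_+,b_-\ge0}\tfrac12\big[F(a,b_+)+F(-a,b_-)\big],\qquad J^{\rm sym}=\inf_{b\ge0}F(0,b).\tag{6}$$

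For a function or constant $h\ge0$, put

$$A_a(h)=\int_0^1\min\{|x-a|,\,h(x)\}^2\,dx .$$

By (2),

$$F(a,b)=\mathbb E\big[L^2A_{a/L}\big(h_b(L\,\cdot)/L\big)\big].\tag{7}$$

The function $h_b(L\,\cdot)/L$ has the same form as $h_b$, with parameters $(b/L,c_1/L^2,c_2/L^2)$. Hence a linear inequality among the quantities $A_a(h_b)$ that holds for all parameters carries over to $F$. Its coefficients may depend on the order of $b_+$ and $b_-$, which scaling preserves.

Next, define

$$R=\max_{0\le s\le1}\frac{8(4-3s^2+2s^3)}{23-24s^2+40s^3}.\tag{8}$$

The denominator is positive, and $s=0$ gives $R\ge32/23>1.39$. For $y>1$, the numerator minus $y$ times the denominator equals

$$32-23y+24(y-1)s^2-8(5y-2)s^3 .$$

This is largest at $s=2(y-1)/(5y-2)$, where its value is

$$32-23y+\frac{32(y-1)^3}{(5y-2)^2}.\tag{9}$$

Thus (9) is positive for $1<y<R$, zero at $y=R$, and negative for $y>R$. Clearing the denominator gives the cubic in Theorem 2. Since (9) is negative at $y=1.4$, we have $1.39<R<1.4$. We shall use the constants

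$$\nu=\frac{8-5R}{6}\in(0,\,0.175),\qquad r_0=\frac{2(R-1)}{5R-2}\in(0,\,0.16),$$

which satisfy $(1-\nu)(1-r_0)=R/2$.

The lower bounds come from a source with a narrow peak and a wide, rare tail. A symmetric policy must tune both codes to the peak or both to the tail. An asymmetric policy can tune one code to each, and cover the remaining half of the peak by silence.

**Lemma 2 (counterexample).** *Let $0\le s\le1$, $\tau\ge0$ and $\omega=(2+\sqrt\theta)^{-2}$, and put*

$$\xi(s)=3\inf_{b\ge0}\int_0^1\min\{x^2,\ s^2+\theta(x-b)^2\}\,dx .$$

*Then $\xi(0)=\theta\omega$, $\ \xi(s)\ge3s^2-2s^3$, and*

$$\Pi_{\rm sign}(\gamma)\ge\frac{2\min\{\xi(s)+\tau,\ 1+\omega\tau\}}{(1+\theta)/4+3s^2+(1+\omega)\tau}.\tag{10}$$

*Proof.* Dropping the term $\theta(x-b)^2$ gives $\xi(s)\ge3s^2-2s^3$.

For $s=0$, suppose that $x^2$ attains the minimum on a set of measure $z$. The integral is then at least $z^3/3+\theta(1-z)^3/12$. This bound is smallest at $z=\sqrt\theta/(2+\sqrt\theta)$, where it equals $\theta\omega/3$. It is attained with $b=b_*:=(1+z)/2$.

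Now let $L=\Lambda$ with probability $\epsilon=\tau/(\theta\Lambda^2)$, and $L=1$ otherwise. Take $X=LZ$, $c_1=s^2$ and $c_2=\Lambda^2$, and let $\Lambda\to\infty$. Since $X^2\le c_2$,

$$F(0,b)=(1-\epsilon)\int_0^1\min\{x^2,\ s^2+\theta(x-b)^2\}\,dx+\frac\tau\theta\int_0^1\min\Big\{x^2,\ \frac{s^2}{\Lambda^2}+\theta\Big(x-\frac b\Lambda\Big)^2\Big\}dx .$$

If $b\le\sqrt\Lambda$, the first integral is at least $\xi(s)/3$, and the second tends to $\theta/3$ uniformly in $b$. If $b>\sqrt\Lambda$, the first equals $1/3$ for large $\Lambda$, and the second is at least $\theta\omega/3$. Therefore

$$3J^{\rm sym}\ge\min\{\xi(s)+\tau,\ 1+\omega\tau\}-o(1).$$

For the asymmetric policy, take $a=b_-=\frac12$ and $b_+=b_*\Lambda$. Bounding the contribution of $L=1$ by the cost of silence gives

$$3F(a,b_+)\le\tfrac14+\omega\tau+o(1).$$

Using the noisy channel throughout gives

$$3F(-a,b_-)\le3s^2+3\theta\,\mathbb E\big[(|X|-\tfrac12)^2\big]=3s^2+\tfrac\theta4+\tau+o(1).$$

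Substituting into (6) proves (10). ∎

At high SNR, the functions $h_b$ vary slowly. The next lemma treats the limiting case in which they are constant.

**Lemma 3.** *Let $a,u,v\ge0$ be constants. If $u\le v$, then*

$$A_0(u)+A_0(v)\le A_a(u)+A_{-a}(v).\tag{11}$$

*If $v\le u$, then*

$$\nu A_0(u)+(1-\nu)A_0(v)\le\tfrac R2\big[A_a(u)+A_{-a}(v)\big].\tag{12}$$

*Proof.* Let $m_a(r)$ be the measure of $\{x\in[0,1]:|x-a|>r\}$, so that $A_a(u)=\int_0^u2r\,m_a(r)\,dr$. With $y^+=\max\{y,0\}$, we have

$$m_0=(1-r)^+,\qquad m_{-a}=\min\{1,(1+a-r)^+\}\ge m_0,$$

$$m_a\ge\max\{(1-2r)^+,(1-a-r)^+\},\qquad m_a+m_{-a}\ge2m_0 .$$

The last inequality holds because $m_a+m_{-a}$ is the measure of $[-1,1]\setminus[a-r,a+r]$. Using it on $[0,u]$, and $m_{-a}\ge m_0$ on $[u,v]$, proves (11).

For (12), put

$$\psi_1=\nu m_0-\tfrac R2m_a,\qquad \psi_2=(1-\nu)m_0-\tfrac R2m_{-a},\qquad \psi=\psi_1+\psi_2^+ .$$

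Since $v\le u$, the left side of (12) minus the right side is at most $\int_0^u2r\psi\,dr$. As $\psi\le0$ for $r\ge1$, it suffices to show that this integral is nonpositive for $u\le1$.

*Case I: $a\ge r_0$.* On $[0,1]$,

$$\psi_2\le(1-\nu)\big[1-r-(1-r_0)\min\{1,1+r_0-r\}\big]\le(1-\nu)(r_0-r)^+,$$

because the bracket equals $r_0-r$ for $r\le r_0$ and $r_0(r_0-r)$ for $r>r_0$. Hence $\psi\le\Psi$, where

$$\Psi(r)=\nu(1-r)-\tfrac R2(1-2r)^++(1-\nu)(r_0-r)^+ .$$

The function $\Psi$ equals $(1-R)(1-r)<0$ on $[0,r_0]$, is affine on $[r_0,\frac12]$, and is positive on $[\frac12,1)$. It changes sign once, so $\int_0^u2r\Psi\,dr$ is largest at $u=0$ or $u=1$. At $u=1$ it equals

$$\frac\nu3-\frac R{24}+\frac{(1-\nu)r_0^3}{3}.$$

This is $1/72$ times (9) evaluated at $y=R$, and so it is zero.

*Case II: $a<r_0$.* We have $\psi=\max\{\psi_1,\psi_1+\psi_2\}$, and $\psi_1+\psi_2\le(1-R)(1-r)$ on $[0,1]$. For $r\le\frac12$,

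$$\psi_1\le0.175(1-r)-0.695(0.84-r)<-0.14 .$$

Thus $\psi\le-0.14$ on $[0,\frac12]$, while $\psi\le0.175(1-r)$ on $[\frac12,1]$. The integral is nonpositive for $u\le\frac12$. For $u>\frac12$ it is at most $-0.14/4+0.175/6<0$. ∎

*Proof of Theorem 2.*

*Lower bound in (i).* Take $s=0$ and $\tau=(1-\theta\omega)/(1-\omega)$ in (10). The two terms in the minimum coincide, and we obtain

$$\Pi_{\rm sign}\ge\frac2{1+\Delta},\qquad \Delta=\frac{1+\theta+3\omega-5\theta\omega}{4(1-\theta\omega^2)} .$$

With $\delta=\sqrt\theta\in(0,1)$, we have $\theta\omega^2=\delta^2/(2+\delta)^4\le1/81$, and

$$\frac{16}9-(1+\theta+3\omega-5\theta\omega)=\frac{1+28\delta+16\delta^2-36\delta^3-9\delta^4}{9(2+\delta)^2}\ge0 .$$

The last step uses $1+28\delta+16\delta^2\ge45\delta^2\ge36\delta^3+9\delta^4$. Hence $\Delta\le9/20$ and $\Pi_{\rm sign}\ge40/29$.

*Upper bound in (i).* The function $h=h_b$ is $\sqrt\theta$-Lipschitz. Put $\kappa=\max\{2,1+2\sqrt\theta\}$, fix $r>0$, and define

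$$G=\{x\in[0,1]:h(x)\le r\},\qquad \Omega=\{x\in[0,1]:\min\{x,h(x)\}\le\kappa r\}.$$

Within $[0,1]$, the set $\Omega$ contains $[0,2r]$ and every interval $[y,y+2r]$ with $y\in G$. If some $z\in[0,1]$ lies outside $\Omega$, then

$$[0,2r),\qquad (G\cap[0,z))+2r,\qquad G\cap(z,1]$$

are disjoint subsets of $\Omega$, since the second lies in $[2r,z)$. In either case the Lebesgue measures satisfy $|\Omega|\ge\min\{1,2r+|G|\}$.

The last quantity bounds the measure of $\{x\in[0,1]:\min\{|x-a|,h(x)\}\le r\}$. Since $r$ is arbitrary, $A_0(h)\le\kappa^2A_a(h)$. Also $A_0(h)\le A_{-a}(h)$ for $a\ge0$. By (6) and (7),

$$J^*\ge\tfrac12(1+\kappa^{-2})J^{\rm sym}.$$

Both upper bounds follow, because $\kappa\le3$ always and $\kappa=2$ for $\gamma\ge3$.

*Lower bound in (ii).* In (10), take $\tau=\frac43(1-3s^2+2s^3)$ and use $\xi(s)\ge3s^2-2s^3$. As $\theta\to0$, we have $\omega\to\frac14$, and the bound tends to the quotient in (8). Thus $\liminf_{\gamma\to\infty}\Pi_{\rm sign}\ge R$.

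*Upper bound in (ii).* Assume $\eta:=\theta^{1/4}<1/96$. Fix $a,b_+,b_-\ge0$ and write $h_\pm=h_{b_\pm}$. Let $\mu=\nu$ if $b_-\le b_+$, and $\mu=\frac12$ otherwise. Define $M_0,M_1\ge0$ by

$$M_0^2=\mu A_0(h_+)+(1-\mu)A_0(h_-),\qquad M_1^2=\tfrac12\big[A_a(h_+)+A_{-a}(h_-)\big].$$

We show that

$$M_0^2\le C_\eta M_1^2,\qquad C_\eta=\max\Big\{(\sqrt R+3\eta)^2,\ \frac R{1-96\eta}\Big\}.\tag{13}$$

*Case I: $M_1\ge\eta$.* Replace $h_+$ and $h_-$ by the constants $u=h_+(0)$ and $v=h_-(0)$. The Lipschitz bound and the triangle inequality in $L^2$ show that $M_0$ and $M_1$ each change by at most $\eta^2$. Since $h_b(0)$ is nondecreasing in $b$, we may apply (12) if $b_-\le b_+$, and (11) otherwise. Therefore

$$M_0\le\sqrt R\,(M_1+\eta^2)+\eta^2\le(\sqrt R+3\eta)M_1 .$$

*Case II: $M_1<\eta$.* Let $h=h_b$ be either of $h_\pm$. If $h\ge2\eta$ throughout $[0,1]$, the corresponding integrand in $M_1^2$ is at least $4\eta^2$ on a set of measure at least $\frac12$. This would give $M_1\ge\eta$. Hence $h<2\eta$ somewhere, and the Lipschitz bound gives $h\le3\eta$ on $[0,1]$.

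Let $d\ge\frac12$ be the distance from $b$ to the farther endpoint of $[0,1]$. On the quarter of $[0,1]$ next to that endpoint, $|x-b|\ge d/2$, so $h^2\ge\frac14\max_{[0,1]}h^2$ there. Thus $\max_{[0,1]}h^2\le16\int_0^1h^2$.

The integrand of $A_{\pm a}(h_\pm)$ equals $h_\pm^2$ outside an interval of length $6\eta$. With $I_\pm=\int_0^1h_\pm^2$, it follows that

$$M_1^2\ge(1-96\eta)\,\frac{I_++I_-}2,\qquad M_0^2\le\mu I_++(1-\mu)I_- .$$

This proves (13) if $\mu=\frac12$.

If $b_-\le b_+$, we claim that $I_-\le4I_+$. For $b_->1$, this holds because $h_-\le h_+$ on $[0,1]$. For $b_-\le1$, the set $\{x\in[0,1]:|x-b_-|\le2r\}$ has measure at least $\min\{1,2r\}$. Hence, for uniform $x\in[0,1]$, the distance $|x-b_-|$ is stochastically dominated by $2|x-b_+|$. The claim follows, since $h_b^2$ is nondecreasing in $|x-b|$ and at most quadruples when that distance doubles. By the definition of $\nu$,

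$$\tfrac R2(I_++I_-)-\nu I_+-(1-\nu)I_-=\tfrac{R-1}3\,(4I_+-I_-)\ge0,$$

which completes the proof of (13).

Finally, (6), (7) and (13) give

$$J^{\rm sym}\le\mu F(0,b_+)+(1-\mu)F(0,b_-)\le\tfrac{C_\eta}2\big[F(a,b_+)+F(-a,b_-)\big].$$

Taking the infimum yields $\Pi_{\rm sign}\le C_\eta$, and $C_\eta\to R$ as $\gamma\to\infty$. ∎

**Remark 2.** Theorem 2 shows that the symmetry conjecture retained in [1] for the modified problem fails at every SNR under Assumption 1. There is no conflict with [9], because the two-scale densities of Lemma 2 are not log-concave.

## V. The Problem with Hard Constraint

We return to $K$ noisy channels and no side channel. Theorem 1 cannot simply be applied at each stage, because the symmetric policy may spend the budgets at different rates. We need a comparison that preserves the probability of every decision.

Let $H$ be the smallest constant for which the weighted Hardy inequality

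$$\sum_{j=0}^K(\theta_j-\theta_{j+1})(q_0+\dots+q_j)^3\le H\sum_{i=0}^K\theta_iq_i^3\tag{14}$$

holds for all $q_0,\dots,q_K\ge0$.

**Theorem 3.** *Under Assumptions 1–3, every strategy can be replaced by a threshold-in-threshold strategy with the same law of $U_{1:T}$ and, at each time, at most $H$ times the expected squared error. Moreover, $\Pi_{\rm hard}=H$.*

*Proof.* Consider first a one-stage policy with decision $U$, conditional means $b_i$, and expected squared error $D$. Write $X=LZ$ as in (2), and set

$$q_i(L)=\mathbb P(U=i\mid L),\qquad Q_j(L)=\sum_{i\le j}q_i(L).$$

Applying (3) conditionally on $L$ gives

$$D=\sum_{i=0}^K\theta_i\,\mathbb E[(X-b_i)^2;U=i]\ge\frac13\,\mathbb E\Big[L^2\sum_{i=0}^K\theta_iq_i(L)^3\Big].\tag{15}$$

Choose thresholds with $\mathbb P(|X|\le\beta_{j+1})=\mathbb P(U\le j)$ for $0\le j\le K$. The resulting threshold-in-threshold policy has the same decision probabilities. Its conditional means vanish, so its error is

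$$D'=\sum_{j=0}^K(\theta_j-\theta_{j+1})\,\mathbb E[X^2;|X|\le\beta_{j+1}].$$

The event $\{|Z|\le Q_j(L)\}$ also has probability $\mathbb P(U\le j)$. Hence (4) gives

$$\mathbb E[X^2;|X|\le\beta_{j+1}]\le\mathbb E[X^2;|Z|\le Q_j(L)]=\tfrac13\mathbb E[L^2Q_j(L)^3].$$

Applying (14) for each value of $L$, and then (15), we obtain $D'\le HD$.

For a general strategy, make this replacement in the policy induced by every decision history of positive probability. The conditional probabilities $\mathbb P(U_t=i\mid U_{1:t-1})$ are unchanged, and therefore so is the law of $U_{1:T}$. Averaging $D'\le HD$ over histories proves the first assertion. The new strategy respects the budgets, so $\Pi_{\rm hard}\le H$.

For the converse, choose a probability vector $(q_0,\dots,q_K)$ giving equality in (14). Such a vector exists by homogeneity and compactness. Put $q_{K+1}=0$, let the source be uniform on $[-1,1]$, and take

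$$N_i=\lceil q_iT+T^{2/3}\rceil,\qquad 1\le i\le K+1 .$$

Divide $[-1,1]$ into intervals of probabilities $q_i$. Take decision $i$ on the $i$-th interval until some budget is exhausted, and stay silent afterwards. By Chebyshev's inequality, exhaustion has probability $O(T^{-1/3})$. The error per stage after exhaustion is $1/3$, so as $T\to\infty$,

$$J^*/T\le\tfrac13\sum_i\theta_iq_i^3+o(1).$$

Under any symmetric strategy, (1) and (3) show that the error at time $t$ is

$$\sum_{j=0}^K(\theta_j-\theta_{j+1})\,\mathbb E[X_t^2;U_t\le j]\ge\frac13\sum_{j=0}^K(\theta_j-\theta_{j+1})\,\mathbb P(U_t\le j)^3 .$$

The budgets force $\frac1T\sum_t\mathbb P(U_t\le j)\ge q_0+\dots+q_j-o(1)$. By Jensen's inequality,

$$J^{\rm sym}/T\ge\tfrac13\sum_j(\theta_j-\theta_{j+1})(q_0+\dots+q_j)^3-o(1).$$

Letting $T\to\infty$ gives $\Pi_{\rm hard}\ge H$. ∎

**Remark 3.** Since the whole law of $U_{1:T}$ is preserved, the bound $J^{\rm sym}\le HJ^*$ also holds with any constraint on, or nonnegative cost of, the decision sequence. Examples are a shared energy budget and a charge for switching channels.

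The constant $B$ of Theorem 1 is precisely the quantity in Muckenhoupt's criterion [12] for inequality (14). The two prices are therefore comparable, uniformly in the number of channels. The upper bound below is the classical estimate for Hardy's inequality, and we include its proof for completeness.

**Corollary 1.** *Under Assumptions 1–3,*

$$\Pi_{\rm soft}<\Pi_{\rm hard}\le\tfrac{27}4\,\Pi_{\rm soft}.$$

*For $K=1$ and $\gamma=\gamma_1$,*

$$\Pi_{\rm hard}=1+\max_{s\ge0}\frac{3s(1+s)}{1+(1+\gamma)s^3},\tag{16}$$

*which equals $1+2^{2/3}\gamma^{-1/3}+O(\gamma^{-2/3})$ as $\gamma\to\infty$.*

*Proof.* The maximum defining $B$ is attained at some $j\ge1$. Take $q_i=w_i$ for $i\le j$ and $q_i=0$ otherwise. The left side of (14) is at least $(1-\theta_1)+\theta_jW_j^3$, and the sum on the right is $W_j$. Hence $H>B$.

For arbitrary $q$, Hölder's inequality and the bound $\sum_{i\le j}w_iW_i^{-1/3}\le\frac32W_j^{2/3}$ give

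$$(q_0+\dots+q_j)^3\le\tfrac94W_j^{4/3}\sum_{i\le j}\theta_iq_i^3W_i^{2/3}.$$

Using $\theta_jW_j^2\le B$ and comparing with an integral,

$$\sum_{j\ge i}(\theta_j-\theta_{j+1})W_j^{4/3}\le B^{2/3}\int_0^{\theta_i}y^{-2/3}dy=3B^{2/3}\theta_i^{1/3}\le3B\,W_i^{-2/3}.$$

Combining the two displays gives $H\le27B/4$.

For $K=1$, put $s=q_0/q_1$. The ratio of the two sums in (14) is $1+3\theta_1s(1+s)/(s^3+\theta_1)$, which proves (16). With $s=\theta_1^{1/3}y$, the second term becomes

$$\theta_1^{1/3}\frac{3y}{1+y^3}+\theta_1^{2/3}\frac{3y^2}{1+y^3}.$$

The first fraction has maximum $2^{2/3}$ and the second is bounded, which gives the expansion. ∎

The following table evaluates the two prices for $K=1$.

| $\gamma$ | $\to0$ | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| $\Pi_{\rm soft}$ | 4 | 2.914 | 1.694 | 1.209 | 1.064 |
| $\Pi_{\rm hard}$ | 4 | 3.137 | 1.986 | 1.401 | 1.172 |

At 30 dB, the worst-case loss is about 6% under the soft constraint and 17% under the hard constraint. With the side channel and the soft constraint, it exceeds 37%.

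## VI. Conclusions

For i.i.d. symmetric unimodal sources and affine codes, we have found the exact worst-case loss of symmetric scheduling over any number of noisy channels. It is a Muckenhoupt constant under the soft constraint and the corresponding Hardy constant under the hard constraint. The uniform source is extremal in both cases.

For one noisy channel the loss vanishes at high SNR. With a sign side channel and the soft constraint, the worst-case ratio instead tends to $1.39476\ldots$. Its exact value at finite SNR, and its counterpart under the hard constraint, remain open.

## References

[1] X. Gao, E. Akyol, and T. Başar, "On remote estimation with multiple communication channels," *Proc. American Control Conference*, 2016; arXiv:1510.00059.

[2] X. Gao, E. Akyol, and T. Başar, "On remote estimation with multiple communication channels," extended version, arXiv:1804.02609, 2018.

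[3] O. C. Imer and T. Başar, "Optimal estimation with limited measurements," *Int. J. Systems, Control and Communications*, vol. 2, 2010.

[4] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Automatic Control*, vol. 56, no. 9, 2011.

[5] A. Nayyar, T. Başar, D. Teneketzis, and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Automatic Control*, vol. 58, no. 9, 2013.

[6] A. Molin and S. Hirche, "Event-triggered estimation of linear systems: An iterative algorithm and optimality properties," arXiv:1203.4980, 2012.

[7] E. F. Abaya and G. L. Wise, "Some notes on optimal quantization," *Proc. Int. Conf. Communications*, 1981.

[8] M. Dutta, R. Singh, and S. Bhatnagar, "Optimal scheduling for remote state estimation over hybrid channels," arXiv:2607.16950, 2026.

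[9] X. Gao, E. Akyol, and T. Başar, "Optimal communication scheduling and remote estimation over an additive noise channel," *Automatica*, vol. 88, 2018; arXiv:1610.05471.

[10] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.

[11] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Information Theory*, vol. 2, no. 3, 1956.

[12] B. Muckenhoupt, "Hardy's inequality with weights," *Studia Mathematica*, vol. 44, pp. 31–38, 1972.
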